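# CHOOSING THE WINDOW IN ROBUST KULLBACK–LEIBLER ESTIMATION OF A NORMAL MEAN AND COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort's robust Kullback–Leibler method fits a $p$-dimensional normal by local likelihood, through a Gaussian window shaped like a preliminary covariance estimate. This paper finds how much other windows can gain when a fraction $\varepsilon$ of outliers is added to normal data. A window with exactly the true centre and shape has worst-case bias at least of order $\min(1,\varepsilon p)$, whatever its width. A differently shaped window, picked by an affine equivariant rule that does not use $\varepsilon$, gives the minimax error $\varepsilon+\sqrt{p/n}$ for the mean and for the covariance matrix in operator norm, provided $\varepsilon$ and $p/n$ are below an absolute constant. When $p\to\infty$, $p/n\to0$ and $\varepsilon=o(\sqrt{p/n})$, a suitably tuned version agrees to first order with maximum likelihood based on the clean points alone, and no estimator does so over a wider range of $\varepsilon$. Under Kullback–Leibler loss there is a barrier. In high dimension, every kernel with convex level sets that effectively uses a fixed share of the sample leaves a population loss at least of order $\min(1,\varepsilon^2p)$, even if it is chosen with knowledge of the contamination. The best estimators have loss of order $\varepsilon^2$.

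**1. Local likelihood with a free window.** Let $F_n$ be the empirical distribution of $n$ points in $\mathbb R^p$, and let $P_\theta$ be the normal distribution with parameter $\theta=(\mu,\Sigma)$ and density $f_\theta$. Write $P(g)$ for $\int g\,dP$. Given a kernel $K\ge0$, the robust Kullback–Leibler estimator of Hjort (1994), which builds on Hjort and Jones (1996), minimises
$$-F_n(K\log f_\theta)+P_\theta(K).\tag{1.1}$$
The stationary points are the solutions of
$$F_n(Kq)=P_\theta(Kq)\quad\text{for all polynomials $q$ of degree}\le2\text{ with }P_\theta(q)=0.\tag{1.2}$$
We call any solution a *fit*. A *Gaussian window* is a kernel
$$K(x)=\exp\{-\tfrac12(x-x_0)'A(x-x_0)\},\qquad A\succ0.\tag{1.3}$$
For such a window the last term of (1.1) is bounded, so a minimiser exists unless the data lie in a hyperplane. Section 7 of Hjort (1994) takes $x_0=\widetilde\mu$ and $A=(h^2\widetilde\Sigma)^{-1}$ from preliminary robust estimates, and suggests $h=2$. We keep the criterion and ask what the best choice of window can achieve.

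Our model for the data is
$$F_n=(1-\varepsilon)G+\varepsilon Q.\tag{1.4}$$
Here $G$ is the empirical distribution of $(1-\varepsilon)n$ independent 'clean' points from $P_{\theta_0}$. The distribution $Q$ is that of $\varepsilon n$ further points, which may be placed anywhere after the clean ones have been seen. A *population fit* solves (1.2) with $F=(1-\varepsilon)P_{\theta_0}+\varepsilon Q$ in place of $F_n$, where $Q$ may now be any distribution. Errors are measured by
$$d(\theta_1,\theta_2)=|\Sigma_0^{-1/2}(\mu_1-\mu_2)|+\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_0^{-1/2}\|,$$
with $\|\cdot\|$ the operator norm. Everything below is affine equivariant, so we take $\theta_0=(0,I)$ and write $\Phi=P_{\theta_0}$. The letters $c,C$, and the constants implied by $O(\cdot)$, are positive and absolute. For matrices, $O(\cdot)$ refers to the operator norm.

Section 2 shows that even perfect preliminary estimates give a poor window. Sections 3–5 construct one that is minimax rate optimal for $d$. Section 6 gives the lower bound under Kullback–Leibler loss.

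That smooth robust estimators deteriorate with dimension is familiar from Maronna (1976) and He and Simpson (1993). Chen, Gao and Ren (2018) found the minimax rate $\varepsilon+\sqrt{p/n}$ and attained it with depth estimators. Minasyan and Zhivotovskiy (2023) obtained such rates for anisotropic normals, and allow clean points to be replaced, which we do not. These results give the order of the error and not efficiency. For the mean, Dalalyan and Minasyan (2022) prove efficiency under a condition which in the isotropic case reads $\varepsilon^2\log(1/\varepsilon)=o(p/n)$. Stability relative to the clean sample, for the mean with known covariance, is studied by Iverson et al. (2026) and in work of Chen, Ding, Majid and McKelvie discussed there. Theorem 2 below gives efficiency for mean and covariance matrix jointly, without the logarithm. We know of no earlier result of this kind for the covariance matrix.

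**2. Windows shaped like the data.** Suppose the preliminary estimates are exactly right, so that $K(x)=\exp(-\frac12a|x|^2)$ with $a=1/h^2$. Formula (5.3) of Hjort (1994) gives the influence function $(1+a)^{p/2+1}K(x)x$ for $\mu$. For $h=2$ its variance is $(25/24)^{p/2+1}I$ and its largest norm is $2e^{-1/2}(5/4)^{p/2+1}$. At $p=100$ these are about $8I$ and $10^5$. A larger $h$ avoids the exponential growth, but a factor $p$ in the bias remains.

**Theorem 1.** *Let $p\ge3$ and $0<\varepsilon<1$. There is a distribution $Q$ such that, for every $h>0$, every population fit with the window $\exp(-\frac12|x|^2/h^2)$ has $d(\theta,\theta_0)\ge c\min(1,\varepsilon p)$.*

*Proof.* Let $Q$ be the law of $\pm|X|e_1$, where $X\sim\Phi$, the sign is an independent fair one, and $e_1$ is the first coordinate vector. Then $|x|$ has the same law under $Q$ as under $\Phi$. With $s=1/(1+a)$, the $K$-weighted version of $F$ has mean zero and covariance matrix
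$$S=s\{(1-\varepsilon)I+\varepsilon p\,e_1e_1'\}.$$
The $K$-weighted version of $P_\theta$ is normal, with covariance matrix $S_\theta=(\Sigma^{-1}+aI)^{-1}$ and mean $\mu+g$, where $g=-aS_\theta\mu$. Put $\omega=P_\theta(K)/F(K)>0$. Using $x-\mu$ and $(x-\mu)(x-\mu)'-\Sigma$ in (1.2) gives $-\mu=\omega g$ and
$$S=S_\theta+(1-\omega)(\Sigma-S_\theta)+\omega(1-\omega)gg'.\tag{2.1}$$

Assume that $\Delta=d(\theta,\theta_0)$ is below a small constant. Uniformly in $a$,
$$S_\theta=s\{I+O(\Delta)\},\qquad\Sigma-S_\theta=(1-s)\{I+O(\Delta)\},\qquad|g|\le2(1-s)\Delta.$$
Evaluate (2.1), as a quadratic form, at a unit vector orthogonal to $e_1$ and $g$. This shows that $|1-\omega|(1-s)\le Cs$. Subtract that evaluation from the one at $e_1$, and use $\omega(1-\omega)\le|1-\omega|$. The result is $\varepsilon ps\le Cs\Delta$. ∎

**3. A window adapted to the outliers.** A centred window discards a share at most $\frac12\operatorname{tr}A$ of $\Phi$, so $\operatorname{tr}A$ may be regarded as a budget. The round window divides it among $p$ directions. One might expect that outliers spread over many directions would force any window to do the same at a similar cost. They cannot.

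**Lemma.** *For every distribution $Q$ on $\mathbb R^p$ and every $\tau>0$ there is an $A\succeq0$ with $\operatorname{tr}A=\tau$ and*
$$\int e^{-x'Ax/2}\,xx'\,dQ\preceq\frac2{e\tau}\,I.\tag{3.1}$$

*Proof.* First let $Q$ have bounded support and mass at most one. Let $A$ minimise $\int e^{-x'Ax/2}\,dQ$ over the compact convex set $\{A\succeq0,\ \operatorname{tr}A=\tau\}$. For a unit vector $v$, the derivative in the direction $\tau vv'-A$ is nonnegative. Hence
$$\tau\int e^{-x'Ax/2}(v'x)^2\,dQ\le\int e^{-x'Ax/2}\,x'Ax\,dQ\le\max_{y\ge0}ye^{-y/2}=2/e.$$
For general $Q$, apply this to its restrictions to growing balls, pass to a convergent subsequence of the matrices, and use Fatou's lemma. ∎

The constant is exact in every dimension, as a point mass with $|x|^2=2/\tau$ shows. For the round window of the same trace the worst case is $p$ times larger. Applying the lemma with $3\tau/4$, and adding $\tau I/(4p)$ to the matrix, gives a proper Gaussian window $K^*$ with
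$$x_0=0,\qquad\operatorname{tr}A=\tau,\qquad Q(K^*xx')\preceq I/\tau.\tag{3.2}$$

Related devices are the multi-directional filters of Diakonikolas et al. (2018, 2023) and the quadratic outlier scores, built from matrices of unit trace, of Dong, Hopkins and Li (2019). Gaussian weights have the added advantage that they turn a normal into another normal, a fact also used by Windham (1995) and Brubaker and Vempala (2008).

**4. Choosing the window from the data.** The window (3.2) depends on the unknown $Q$ and $\theta_0$, so we need a way of recognising a good window. For $K$ as in (1.3), let $S_K$ be the covariance matrix of the data under weights proportional to $K(x_i)$, and put
$$\delta(K)=1-F_n(K),\qquad\Omega_K=S_K^{-1}-A.$$
For an exactly normal population, $\Omega_K$ is the true precision matrix for every window. For wide windows, outliers can make $\Omega_K$ much smaller, but only slightly larger. We therefore seek a window whose $\Omega_K$ is nearly the largest in all directions at once.

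Let $\mathcal K$ be the class of Gaussian windows with $\delta(K)\le\delta_0$, where $\delta_0$ is a small absolute constant. Since $ye^{-y/2}\le2(1-e^{-y/2})$, these windows have $\operatorname{tr}(AS_K)\le2\delta_0/(1-\delta_0)<1$, and so $\Omega_K\succ0$. Let $\beta(K,K')$ be the logarithm of the largest eigenvalue of $\Omega_K^{-1}\Omega_{K'}$. For a tuning parameter $\lambda\ge0$, define
$$\Gamma(K)=\lambda\delta(K)+\sup_{K'\in\mathcal K}\{\beta(K,K')-\lambda\delta(K')\},$$
and take any $\widehat K\in\mathcal K$ with
$$\Gamma(\widehat K)\le\inf_{\mathcal K}\Gamma+1/n.\tag{4.1}$$
The penalised pairwise comparison follows Goldenshluger and Lepski (2011), except that ours is one-sided. The rule needs neither $\varepsilon$ nor a preliminary estimate.

Let $\widehat\theta_{\rm ML}$ be the maximum likelihood estimator computed from the clean points only.

**Theorem 2.** *There are absolute constants $\delta_0,c,C_1,C$ for which the following holds in model (1.4). Let $u\ge1$ and $\rho=\{(p+u)/n\}^{1/2}$, and suppose $\varepsilon\le c$ and $\rho\le c$. With probability at least $1-e^{-u}$, for all positions of the outliers, every window $\widehat K$ satisfying (4.1) and every fit $\widehat\theta$ with this window,*
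$$d(\widehat\theta,\theta_0)\le C(\varepsilon+\rho)\qquad\text{if }0\le\lambda\le C_1\rho,\tag{4.2}$$
$$d(\widehat\theta,\widehat\theta_{\rm ML})\le C(\varepsilon+\sqrt{\varepsilon\lambda}+\rho^2)\qquad\text{if }C_1\rho\le\lambda\le1.\tag{4.3}$$

Independent sampling from $F$ is covered by conditioning on the number of outliers. Thus (4.2) matches the minimax lower bounds of Chen, Gao and Ren (2018), already for $\lambda=0$.

A positive $\lambda$ buys efficiency. For fixed $p$ and no outliers, take $u=\log n$ and $\lambda=n^{-1/2}\log n$. The right side of (4.3) is then $O(n^{-1}\log n)$, so $\widehat\theta$ has the same limit distribution as maximum likelihood. If instead $p\to\infty$ and $p/n\to0$, take $u=p$ and $\lambda=C_1\rho$. Then
$$d(\widehat\theta,\widehat\theta_{\rm ML})=o_P(\sqrt{p/n})\quad\text{whenever }\varepsilon=o(\sqrt{p/n}).\tag{4.4}$$
This is negligible beside the error of $\widehat\theta_{\rm ML}$ itself.

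No estimator has property (4.4), uniformly in $\theta_0$ and $Q$, over a wider range. The normals $(0,I)$ and $(\varepsilon e_1,I)$ are less than $\varepsilon$ apart in total variation, so a single $F$ is an $\varepsilon$-contamination of both. In a sample from this $F$, the first coordinate of the clean mean is within $O_P(n^{-1/2})$ of $0$ under one reading and of $\varepsilon$ under the other. An estimator that is $o_P(\sqrt{p/n})$-close under both readings forces $\varepsilon=o(\sqrt{p/n})$.

**5. Error of the selected fit.** This section proves Theorem 2. We fix $\delta_0$ first and take $c$ small afterwards.

Let $\tilde x=(1,x')'$, with coordinates numbered $0,\dots,p$. For a signed measure $P$ put $M(P)=\int\tilde x\tilde x'\,dP$, and write $KP$ for the measure with density $K$ relative to $P$. The subscript $xx$ denotes the lower right $p\times p$ block. Put
$$W=M(G)-I,\qquad Y=(x-x_0)'A(x-x_0),\qquad\tau(K)=\Phi(Y)=\operatorname{tr}A+x_0'Ax_0.$$
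Note that $W_{00}=0$, and that $\mathrm EY^2\le3(\mathrm EY)^2$ under any normal law.

*5.1. Sampling error.* We show that with probability at least $1-e^{-u}$,
$$\|W\|\le C\rho,\qquad\|M((1-K)(G-\Phi))\|\le C\{\tau(K)\rho+\rho^2\}\tag{5.1}$$
for all Gaussian windows simultaneously.

Let $t=\rho^{-1/5}\ge2$, and let $[y]$ denote $y$ clipped to the interval $[-2t,2t]$. For $v,w$ in the unit ball of $\mathbb R^{p+1}$ write $y=w'\tilde x$ and $z=v'\tilde x$.

First we bound the effect of clipping. Let $X$ be the $n_0\times p$ matrix of clean points, where $n_0\ge n/2$. For a unit vector $a\in\mathbb R^p$,
$$\Big\{\sum_{i=1}^{n_0}(|a'x_i|-t/2)_+^2\Big\}^{1/2}=\max_{|b|\le1}\{b'Xa-\tfrac12t|b|_1\}.$$
The increments of $b'Xa$ have variance at most that of the increments of $b'\xi_1+a'\xi_2$, where $\xi_1,\xi_2$ are independent standard normal vectors. The Sudakov–Fernique inequality orders the expected suprema of two such Gaussian processes when they have a common mean function (Adler and Taylor, 2007, Theorem 2.2.3). The supremum over $a$ therefore has mean at most
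$$\{n_0\,\mathrm E(|\xi|-t/2)_+^2\}^{1/2}+\sqrt p,$$
with $\xi$ standard normal. The expectation in braces is at most $Ct^{-10}=C\rho^2$. The supremum is also a 1-Lipschitz function of $X$, so Gaussian concentration applies. Now $y^2-[y]^2\le2(|y|-t)_+^2$, and the constant term of $y$ is at most $1\le t/2$ in size. Hence, outside an event of probability $\frac13e^{-u}$,
$$\sup_w\,(G+\Phi)(y^2-[y]^2)\le C\rho^2.\tag{5.2}$$

Next let $k(\nu,y)=(1-\cos\nu y)/\nu^2$ for $\nu>0$. It satisfies
$$0\le k\le\tfrac12y^2,\qquad|\partial_yk|\le|y|,\qquad|\partial_\nu k|\le\min(|y|^3,\,3|y|/\nu^2).$$
In terms of $s=\nu/(1+\nu)\in(0,1)$ this gives $|\partial_sk|\le C(|y|+|y|^3)$.

The functions $k(\nu,[y])[z]^2$ are indexed by $(s,v,w)$ in a bounded subset of $\mathbb R^{2p+3}$, and vanish at $v=0$. By the bounds just given, they are $C$-Lipschitz in the index for the $L_2(\Phi)$ norm, and $Ct^5$-Lipschitz for the subexponential norm. Take nets of mesh $2^{-j}$, $j\ge1$, with at most $e^{Cjp}$ points. Apply Bernstein's inequality to each link between consecutive nets, with exponent a large multiple of $j(p+u)$. Outside an event of probability $\frac13e^{-u}$,
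$$\sup|(G-\Phi)(k(\nu,[y])[z]^2)|\le C\sum_j2^{-j}(\sqrt j\,\rho+jt^5\rho^2)\le C\rho.\tag{5.3}$$
The same argument with $k$ replaced by 1, together with (5.2), gives $\|W\|\le C\rho$ outside a third such event.

Since $|\cos a-\cos b|\le\frac12|a^2-b^2|$,
$$\big|(1-\cos\nu y)z^2-(1-\cos\nu[y])[z]^2\big|\le2(z^2-[z]^2)+2t^2\nu^2(y^2-[y]^2).$$
As $t^2\rho\le1$, (5.2) and (5.3) now give, for every $\zeta\in\mathbb R^{p+1}$,
$$\|M((1-\cos\zeta'\tilde x)(G-\Phi))\|\le C(|\zeta|^2\rho+\rho^2).$$
Finally $K(x)=\mathrm E\cos\{\xi'A^{1/2}(x-x_0)\}$ for a standard normal vector $\xi$. This has the form $\mathrm E\cos\zeta'\tilde x$ with $\mathrm E|\zeta|^2=\tau(K)$, and averaging proves (5.1). The rest of the proof is deterministic, on the event (5.1).

*5.2. The local precision matrices.* If $\tau=\tau(K)\le\frac12$, then $\Phi(1-K)\ge\frac12\tau-\frac38\tau^2\ge\frac5{16}\tau$. By (5.1), $G(1-K)\ge\frac14\tau-C\rho^2$, and so
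$$\tau(K)\le8\delta(K)+C\rho^2.\tag{5.4}$$
If $\tau>\frac12$, apply this to the window $K^{1/(2\tau)}\ge K$. It gives $\frac12\le8\delta(K)+C\rho^2$, which is impossible for $K\in\mathcal K$. So (5.4) holds throughout $\mathcal K$.

Fix $K\in\mathcal K$, and put $\eta=\eta(K)=\varepsilon+\rho\delta(K)+\rho^2$. Split $M(KF_n)=B+D$, where
$$B=(1-\varepsilon)M(KG),\qquad D=\varepsilon M(KQ)\succeq0.$$
From $1-K\le\frac12Y$ we have $M(K\Phi)=I+O(\tau)$. By (5.1) and (5.4),
$$B=M(K\Phi)+W+O(\eta).\tag{5.5}$$
It follows that $\frac12I\preceq B\preceq2I$ and $B^{-1}=M(K\Phi)^{-1}-W+O(\eta)$. Also $F_n(K)=\Phi(K)+O(\eta)$, since $W_{00}=0$ and $D_{00}\le\varepsilon$.

Block inversion gives
$$S_K^{-1}=F_n(K)\,[(B+D)^{-1}]_{xx},\qquad I+A=\Phi(K)\,[M(K\Phi)^{-1}]_{xx}.$$
Put $Z=B^{-1}-(B+D)^{-1}$ and $\Omega=I-W_{xx}$. The matrix $\Omega$ does not depend on the window, and lies between $\frac12I$ and $2I$. We obtain
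$$\|\Omega_K-\Omega+F_n(K)Z_{xx}\|\le C_2\,\eta(K)\tag{5.6}$$
for an absolute constant $C_2$.

The block $Z_{xx}$ reveals how much of the outliers the window has let through. With $\widetilde D=B^{-1/2}DB^{-1/2}$ we have $Z=B^{-1/2}\widetilde D(I+\widetilde D)^{-1}B^{-1/2}$. Hence $0\preceq Z\preceq B^{-1}DB^{-1}$ and $\|Z\|\ge\frac18\min(1,\|D\|)$. Column 0 of $B$, call it $b$, satisfies $b'Zb\le D_{00}\le\varepsilon$. Any unit vector can be written $\alpha b+v$ with $v_0=0$, $|\alpha|\le2$ and $|v|\le5$. Therefore $\|Z\|\le8\varepsilon+50\|Z_{xx}\|$. In summary,
$$0\preceq Z_{xx}\preceq4\|D\|I,\qquad\min(1,\|D\|)\le C(\varepsilon+\|Z_{xx}\|).\tag{5.7}$$

*5.3. The selected window.* Put $C_1=4C_2$. Let $r=\varepsilon+\rho$ in the case (4.2), and $r=\varepsilon+\sqrt{\varepsilon\lambda}+\rho^2$ in the case (4.3). Since $d(\widehat\theta_{\rm ML},\theta_0)\le C\rho$, it suffices in both cases to prove $d(\widehat\theta,\widehat\theta_{\rm ML})\le Cr$.

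In both cases $r$ is small, $\lambda\le1$, $\sqrt{\varepsilon\lambda}\le Cr$, and
$$2C_2\,\eta(K)\le\tfrac12\lambda\delta(K)+Cr.\tag{5.8}$$
By (5.6) and $Z_{xx}\succeq0$, no window overestimates the precision by much:
$$\Omega_K\preceq\exp\{\tfrac12\lambda\delta(K)+Cr\}\,\Omega\qquad\text{for all }K\in\mathcal K.\tag{5.9}$$

Now take the window $K^*$ of (3.2), with $\tau=\min(\frac12\delta_0,\sqrt{\varepsilon/\lambda}+\rho^2)$, read as $\frac12\delta_0$ when $\lambda=0$. Then $\varepsilon/\tau\le Cr$ and $\lambda\tau\le Cr$. Further,
$$\delta(K^*)\le\varepsilon+\tfrac12G(x'Ax)\le\varepsilon+\tau.$$
So $K^*\in\mathcal K$ and $\lambda\delta(K^*)\le Cr$. Its matrix $D$ has norm at most $\varepsilon(1+1/\tau)\le Cr$. By (5.6)–(5.8),
$$\Omega_{K^*}\succeq e^{-Cr}\Omega.\tag{5.10}$$

Together, (5.9) and (5.10) give $\Gamma(K^*)\le Cr$. Since $1/n\le\rho^2$, also $\Gamma(\widehat K)\le Cr$. Taking $K'=K^*$ in the definition of $\Gamma(\widehat K)$, we find
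$$\lambda\delta(\widehat K)+\beta(\widehat K,K^*)\le Cr.$$
On the other hand, (5.9) and (5.10) imply $\beta(\widehat K,K^*)\ge-\frac12\lambda\delta(\widehat K)-Cr$. Thus both $\lambda\delta(\widehat K)$ and $\beta(\widehat K,K^*)$ are at most $Cr$.

The first of these bounds gives $\eta(\widehat K)\le Cr$. The second gives $\Omega_{\widehat K}\succeq e^{-Cr}\Omega$. For the selected window, (5.6) then yields $\|Z_{xx}\|\le Cr$, and (5.7) yields $\|D\|\le Cr$. With (5.4) and (5.5),
$$M(\widehat KF_n)=M(\widehat K\Phi)+W+O(r),\qquad\tau(\widehat K)\rho\le Cr.\tag{5.11}$$

*5.4. From moments to the fit.* Write $K=\widehat K$ and $\tau=\tau(K)$, and let $\theta$ be any fit. We first confine $\theta$ to a bounded set. By (5.11) we may assume $\|M(KF_n)-I\|\le0.1$. Then $F_n(K)\ge0.9$, $S_K\preceq2I$, and the weighted mean $\bar x$ has $|\bar x|\le1$.

For a unit vector $v\in\mathbb R^p$ let $\sigma^2=v'\Sigma v$ and $y=v'(x-\mu)/\sigma$. Since $0\le K\le1$, equation (1.2) gives
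$$|F_n(Ky)|\le P_\theta(y_+)<0.4,\qquad|F_n(K(y^2-1))|\le P_\theta((y^2-1)_+)<0.485.$$
The weighted variance of $y$ is therefore at least $1-0.485/0.9-(0.4/0.9)^2>\frac14$, and its weighted mean is at most $\frac12$ in size. This means $\Sigma\preceq4S_K\preceq8I$ and $|\mu|\le3$.

Let $H(\theta)=M((1-K)P_\theta)$ and $\Delta=\|M(P_\theta)-I\|$. We claim that
$$\|H(\theta)-H(\theta_0)\|\le C_3\tau\Delta,\tag{5.12}$$
where $C_3$ does not depend on $\delta_0$. Put $g=(1-K)(v'\tilde x)^2$ for a unit $v\in\mathbb R^{p+1}$. Along the path $\theta_s=(s\mu,I+s(\Sigma-I))$,
$$\frac d{ds}P_{\theta_s}(g)=\mu'P_{\theta_s}(\nabla g)+\tfrac12\operatorname{tr}\{(\Sigma-I)P_{\theta_s}(\nabla^2g)\}.$$
We have $1-K\le\frac12Y$ and $|\nabla K|\le\sqrt{\tau Y}$, while $\nabla^2K$ has trace norm at most $2\tau$. Also $P_{\theta_s}(Y^2)\le C\tau^2$. By the Cauchy–Schwarz inequality, both $|\nabla g|$ and the trace norm of $\nabla^2g$ have mean at most $C\tau$. Since $|\mu|+\|\Sigma-I\|\le5\Delta$, this proves (5.12).

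With $\gamma=F_n(K)-P_\theta(K)$, equation (1.2) says that $M(KF_n)=(1+\gamma)M(P_\theta)-H(\theta)$. Moreover $M(K\Phi)=I-H(\theta_0)$. So (5.11) becomes
$$(1+\gamma)M(P_\theta)=M(G)+H(\theta)-H(\theta_0)+O(r).$$
The $00$ entry gives $|\gamma|\le C_3\tau\Delta+Cr$. As $\|M(P_\theta)\|\le18$,
$$\|M(P_\theta)-M(G)\|\le19C_3\tau\Delta+Cr.$$
By (5.4) we have $19C_3\tau\le\frac12$ once $\delta_0$ and $c$ are small. It follows first that $\Delta\le C(\rho+r)$, and then, using $\tau\rho\le Cr$, that $\|M(P_\theta)-M(G)\|\le Cr$. Since $M(G)$ is the moment matrix of $\widehat\theta_{\rm ML}$, we conclude that $d(\theta,\widehat\theta_{\rm ML})\le Cr$. ∎

**6. Kullback–Leibler loss.** One may also judge the fit by the Kullback–Leibler distance ${\rm KL}(\theta)=\Phi(\log(f_{\theta_0}/f_\theta))$. For small $\varepsilon$ a population loss $O(\varepsilon^2)$ is attainable in every dimension. Indeed, any normal within total variation distance $\varepsilon$ of $F$ is within $2\varepsilon$ of $\Phi$, and for nearby normals this distance has the same order as $\sqrt{\rm KL}$ (Arbas, Ashtiani and Liaw, 2023).

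Local likelihood cannot reach this order, even with far more general kernels than (1.3). For $L\ge1$, let $\mathcal U_L$ consist of the kernels $K\ge0$ for which every set $\{K>t\}$ is convex, $0<\Phi(K)<\infty$, and
$$\Phi(K)^2/\Phi(K^2)\ge e^{-L}.\tag{6.1}$$
The ratio in (6.1) is the usual effective share of the sample under the weights $K$. The shape condition admits all log-concave kernels, all decreasing elliptical kernels, and indicators of arbitrary convex sets.

**Theorem 3.** *Let $L\ge1$, $p\ge CL^4$ and $0<\varepsilon<1$. Let $Q$ be normal with mean zero and covariance matrix $(1+1/L)^{-1}I$. For every $K\in\mathcal U_L$, every population fit satisfies*
$${\rm KL}(\theta)\ge cL^{-6}\min(1,\varepsilon^2p).$$

*Proof.* Normalise $K$ so that $\Phi(K)=1$. We first show that $K$ cannot avoid $Q$.

Let $U$ be convex with $\Phi(U)=\alpha>0$, and let $g\in U$ be its centre of gravity under $\Phi$. Jensen's inequality gives $\alpha e^{|g|^2}\le\Phi(e^{g'x})=e^{|g|^2/2}$, so $|g|^2\le2\log(1/\alpha)$. Put $s=(1+1/L)^{1/2}$. By convexity $sU$ contains $U+(s-1)g$. Using Jensen's inequality again,
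$$Q(U)=\Phi(sU)\ge\int_Ue^{-(s-1)g'x-(s-1)^2|g|^2/2}\,d\Phi\ge\alpha e^{-(s^2-1)|g|^2/2}\ge\alpha^{1+1/L}.$$

Apply this to the level sets of $K$. Let $t_0=\inf\{t\ge0:\Phi(K>t)<e^{-3L}\}$. By the Cauchy–Schwarz inequality and (6.1), $\Phi((K-t_0)_+)\le e^{L/2}e^{-3L/2}\le\frac12$. Thus
$$Q(K)\ge e^{-3}\int_0^{t_0}\Phi(K>t)\,dt\ge\tfrac12e^{-3}.\tag{6.2}$$

Under the probability measure $KQ/Q(K)$, the ratio $d\Phi/dQ$ has mean $1/Q(K)\le e^4$. Its logarithm, $|x|^2/(2L)-\frac12p\log(1+1/L)$, therefore has mean at most 4. Since $L\log(1+1/L)\le1-1/(4L)$,
$$Q(K|x|^2)/Q(K)\le p-p/(4L)+8L.\tag{6.3}$$

Let $\Delta={\rm KL}(\theta)^{1/2}$. We may assume that $L\Delta$ is below a small constant, since otherwise there is nothing to prove. If $\kappa_j$ are the eigenvalues of $\Sigma^{-1}$, then
$$2\Delta^2=\sum_j(\kappa_j-1-\log\kappa_j)+\mu'\Sigma^{-1}\mu.$$
So $|\mu|$, and the Frobenius norms of $\Sigma-I$ and $\Sigma^{-1}-I$, are at most $C\Delta$. Consider the quadratic polynomials
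$$\ell=\log(f_\theta/f_{\theta_0}),\qquad q=|x|^2-P_\theta(|x|^2),$$
and write $\|\cdot\|_k$ for the $L_k(\Phi)$ norm. Then $\|\ell\|_2\le C\Delta$. Also $|P_\theta(|x|^2)-p|\le\sqrt p$, whence $\|q\|_2\le2\sqrt p$.

Gaussian hypercontractivity says that $\|g\|_k\le(k-1)\|g\|_2$ for quadratic $g$ and $k\ge2$ (Janson, 1997, Chapter 5). Hence $\|q\|_{4L}\le8L\sqrt p$, and
$$\|e^\ell-1\|_{4L}\le\sum_{j\ge1}\frac{(4Lj\|\ell\|_2)^j}{j!}\le CL\Delta.$$
For any function $g$, (6.1) gives
$$\Phi(Kg^2)\le\{\Phi(K|g|^{2L})\}^{1/L}\le e^{1/2}\|g\|_{4L}^2.$$
Therefore $|\Phi(Kq)|\le CL\sqrt p$ and $|\Phi(Kq(e^\ell-1))|\le CL^2\sqrt p\,\Delta$.

For this $q$, equation (1.2) reads
$$\varepsilon\{Q(Kq)-\Phi(Kq)\}=\Phi(Kq(e^\ell-1)).$$
By (6.3), $Q(Kq)\le-Q(K)\{p/(4L)-8L-\sqrt p\}$. In view of (6.2) and $p\ge CL^4$, the left side is at most $-c\varepsilon p/L$. It follows that $\Delta\ge c\varepsilon\sqrt p/L^3$. ∎

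The kernel in Theorem 3 may depend on $Q$, on $\theta_0$ and on the fit itself. The theorem thus also covers Hjort's minimum weighted L2 method, where $K=wf_\theta$, and the density power divergence method of Basu et al. (1998), where $K=f_\theta^\alpha$, whenever these kernels lie in $\mathcal U_L$. Letting the effective share shrink like a power of $1/p$ weakens the bound only by logarithms.

The order $\varepsilon^2p$ is exact. For any $Q$ and $\varepsilon\le c$, take the window (3.2) with a small fixed $\tau$. It lies in $\mathcal U_1$, and $M(K^*F)=M(K^*\Phi)+O(\varepsilon)$. Section 5.4, with $G=\Phi$, $\rho=0$ and $r=\varepsilon$, gives $d(\theta,\theta_0)\le C\varepsilon$, and hence ${\rm KL}(\theta)\le C\varepsilon^2p$. So for fixed $L$, $p\ge CL^4$ and $\varepsilon\le\min(c,p^{-1/2})$,
$$\sup_Q\ \inf_{K\in\mathcal U_L}\ \inf_{\text{fits }\theta}{\rm KL}(\theta)\asymp\varepsilon^2p,$$
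and Gaussian windows already attain this order.

Two questions are left open. We do not know whether Gaussian windows need the term $\sqrt{\varepsilon\lambda}$ in (4.3). Nor do we give a fast algorithm for (4.1). The statistical query bounds of Diakonikolas, Kane and Stewart (2017) suggest that none exists when $n$ is much smaller than $p^2$.
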